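# On the Cost of Correlation Width in Graphical Model Selection for Componentwise Filtered Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selection of the conditional independence graph of a $p$-dimensional Gaussian time series obtained by passing each component of a white vector noise through its own unknown filter. The filters are all zero-phase or all minimum-phase, and the eigenvalues of the spectral density matrix lie in $[1,B]$ for a fixed $B>1$. Let $d$ bound the node degrees, let $\mu$ bound the first moment of the autocorrelation function, and let $\rho$ be a sufficiently small lower bound on the partial coherence of an edge. For $2\le d\le1/\rho$ we prove that the minimax sample size has order
$$\frac{\log p}{\rho^2}+\frac{\mu}{\sqrt\rho},$$
with constants depending only on $B$. For $d=1$ the second term disappears for zero-phase filters. For $d=1$ and minimum-phase filters there is a critical value $B_*\in[11,123)$: the second term disappears if $B<B_*$ and becomes $\mu$ if $B>B_*$.

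## 1. Introduction

The conditional independence graph (CIG) of a stationary vector process joins two components if they remain dependent given all the others [2]. Graphical model selection is the task of recovering this graph from $N$ consecutive samples. We ask how $N$ must grow with the correlation width $\mu$ of the process.

Hannak, Jung and Goertz [1], building on [3], showed that order $\rho^{-2}\log p$ samples are necessary. They gave a sufficient condition of the same order for graphs of degree one, when the process is white noise passed through a single finite filter common to all components. They concluded that the required sample size is in general independent of the correlation width. By contrast, the sufficient conditions of [4, 5] for general processes suggest quadratic growth in the width, a discrepancy pointed out in [5]. Later guarantees, such as [6, 7, 8], rest on accurate estimation of the inverse spectrum at individual frequencies. We know of no published lower bound for this problem that involves $\mu$.

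We determine how far the conclusion of [1] extends when *each component has its own filter*. This describes sensors with different unknown frequency responses. With minimum-phase filters it is the nonparametric form of the contemporaneous ARMA model [9]. Such filters change neither the CIG nor the moduli of the partial coherences, so one might expect them to cost nothing.

They do have a cost. For $d\ge2$, one echo of relative amplitude of order $\sqrt\rho$ makes a path indistinguishable from a triangle, which forces $N\gtrsim\mu/\sqrt\rho$. Most of our work goes into showing that no worse example exists. For zero-phase or minimum-phase filters, bounded spectra and $d\le1/\rho$, we construct a scheme that succeeds with order $\rho^{-2}\log p+\mu/\sqrt\rho$ samples. It loses no logarithm and no power of $d$. We also settle degree one, except for minimum-phase filters at a single critical value of the spectral bound.

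The scheme combines known ideas: separate prewhitening of each component [10], factorization of an estimated spectrum [11], double cross-fitting with undersmoothing [12], and $\ell_1$ precision estimation [13] followed by debiasing [14]. Its filter estimates average a fixed number of periodograms and are therefore inconsistent. The new point in the analysis is that their bias is, to first order, a diagonal rescaling, which leaves the graph unchanged. The echo example uses the familiar fact that noise added to a node alters a Gaussian graphical model; see, e.g., [15].

Section 2 defines the model, Section 3 states the results, and Section 4 proves them.

**Notation.** The integral $\int$ is over $[-\pi,\pi)$ with total mass one, and $\|f\|_k$ is the corresponding $L^k$ norm. For a random function we put $[\![f]\!]_k=(\mathrm E\int|f|^k)^{1/k}$; for a random variable this is the usual moment norm. Vectors have norms $|\cdot|$ (Euclidean), $|\cdot|_1$ and $|\cdot|_\infty$, and $\mathbf e_r$ is the $r$th unit vector. For matrices, $\|\cdot\|$ is the spectral norm and $|\cdot|_\infty$ the largest absolute entry. Constants implied by $\lesssim$ and $\asymp$ depend only on $B$.

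## 2. Problem Formulation

Let $\mathbf w[n]$, $n\in\mathbb Z$, be i.i.d. $\mathcal N(\mathbf 0,\mathbf C)$, where $\mathbf C$ is a $p\times p$ correlation matrix and $p\ge3$. We observe $\mathbf X=(\mathbf x[1],\dots,\mathbf x[N])$, where
$$x_r[n]=\sum_m h_r[m]\,w_r[n-m]. \tag{1}$$
The filters $h_r$ are real, summable and unknown. Put $H_r(\theta)=\sum_m h_r[m]e^{-jm\theta}$.

The autocorrelation function (ACF) is $\mathbf R[m]=\mathrm E\,\mathbf x[m]\mathbf x^T[0]$. The spectral density matrix (SDM) has entries $S_{rs}=C_{rs}H_r\overline{H_s}$. As in [1], we assume
$$\mathbf I\preceq\mathbf S(\theta)\preceq B\,\mathbf I,\qquad \mu_x:=\sum_m|m|\,|\mathbf R[m]|_\infty\le\mu. \tag{2}$$
It follows that $1\le|H_r|^2\le B$, that the eigenvalues of $\mathbf C$ lie in $[1/B,B]$, and that those of the covariance of $\mathbf X$ lie in $[1,B]$.

The edges of the CIG are the off-diagonal positions at which $\mathbf S^{-1}$ is not identically zero [2]. Under (1), these are the nonzero off-diagonal positions of $\mathbf C^{-1}$. The partial coherence has the constant modulus
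$$|(\mathbf C^{-1})_{rs}|\big/\sqrt{(\mathbf C^{-1})_{rr}(\mathbf C^{-1})_{ss}}.$$
We require this to be at least $\rho\in(0,1)$ on every edge, and all degrees to be at most $d$.

We consider two classes of such processes. In both,
$$H_r=\exp(\mathcal A\log|H_r|) \tag{3}$$
for a known linear operator $\mathcal A$.

- In the **zero-phase class** $\mathcal M_{\rm zp}$, $\mathcal A$ is the identity.
- In the **minimum-phase class** $\mathcal M_{\rm mp}$, $\mathcal A$ maps $\sum_m c_me^{-jm\theta}$ to $c_0+2\sum_{m\ge1}c_me^{-jm\theta}$. Equivalently, $H_r(\theta)=Q_r(e^{-j\theta})$, where $Q_r$ is analytic in the unit disc, has no zero in the closed disc, and satisfies $Q_r(0)>0$.

In distribution, both classes contain the common-filter processes that meet the above constraints. Moreover, $\mathcal M_{\rm zp}$ covers every admissible process (1) whose ACF is symmetric, as assumed in [1]. Indeed, if $C_{rs}\ne0$, symmetry makes $H_r\overline{H_s}$ real. It then has the constant sign of $H_r(0)H_s(0)$, and these signs can be absorbed into $\mathbf C$.

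For either class, $N^*$ denotes the least $N$ at which some scheme returns the true CIG with probability at least $3/4$ for every process in the class.

## 3. Main Results

### 3.1. Necessary Conditions for Reliable Model Selection

Let $\gamma(B)$ be the infimum of $\sum_m h_1[m]h_2[m]$ over all pairs of minimum-phase filters with $1\le|H_i|^2\le B$. This function is nonincreasing. Define
$$B_*=\sup\{B:\gamma(B)>0\}.$$

**Theorem 3.1.** *We have $11\le B_*<123$. For every $B>1$ there are $c,\rho_0>0$ such that the following hold for all $\rho\le\rho_0$.*

*(a) In both classes, for $d\ge1$, we have $N^*\ge c\rho^{-2}\log p$.*

*(b) If $d\ge2$ and $N\le c\mu/\sqrt\rho$, each class contains two processes with different CIGs and the same distribution of $\mathbf X$.*

*(c) If $d=1$, $B>B_*$ and $N\le c\mu$, then $\mathcal M_{\rm mp}$ contains two such processes.*

Part (a) is the bound of [1], included for completeness. In (b) and (c), even arbitrarily many independent records of length $N$ would not help.

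### 3.2. Sufficient Conditions for Reliable Model Selection

Our scheme uses parameters $\tau=c_0\rho$, $\eta=\tau^{1/10}$ and $\lambda=K_1\tau$. The constants $c_0,K_1$ depend only on $B$ and are chosen in Section 4.2. The scheme does not need to know $\mu$ or $d$.

Split the first $67\ell$ samples into $67$ consecutive segments of length $\ell=\lfloor N/67\rfloor$. For a scalar record $z$, the tapered transform of segment $i$ is
$$Y_iz(\theta)=\sum_{t=1}^{\ell}a[t]\,z[(i-1)\ell+t]\,e^{-j\theta t},\qquad a[t]=\sqrt{\tfrac2{\ell+1}}\,\sin\tfrac{\pi t}{\ell+1}.$$
Put
$$Yz=Y_{34}z,\qquad Vz=\Big(\tfrac1{32}\sum_{i=1}^{32}|Y_iz|^2\Big)^{1/2},\qquad V'z=\Big(\tfrac1{32}\sum_{i=36}^{67}|Y_iz|^2\Big)^{1/2}.$$
Segments $33$ and $35$ are unused. Let $T(y)=y/\max(1,\eta|y|)$, the projection onto the disc of radius $1/\eta$. The scheme has four steps.

- Whiten the middle segment of each component twice, once with the early data and once with the late data:
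$$\xi_r=T(Yx_r)\,e^{-\mathcal A\log\max(Vx_r,\eta)},\qquad \xi_r'=T(Yx_r)\,e^{-\mathcal A\log\max(V'x_r,\eta)}. \tag{4}$$
- Correlate the two versions:
$$\widehat\Gamma_{rs}=\tfrac12\,\mathrm{Re}\int\big(\xi_r\overline{\xi'_s}+\xi_s\overline{\xi'_r}\big). \tag{5}$$
- For each $r$, solve the linear program
$$\hat{\boldsymbol\omega}_r\in\arg\min\big\{|\boldsymbol\omega|_1:\ |\widehat{\boldsymbol\Gamma}\boldsymbol\omega-\mathbf e_r|_\infty\le\lambda\big\}. \tag{6}$$
If a program is infeasible, return the empty graph.
- Declare $(r,s)$, $r\ne s$, an edge if $|Z_{rs}|>9\lambda$, where
$$Z_{rs}=\mathbf e_s^T\hat{\boldsymbol\omega}_r+\mathbf e_r^T\hat{\boldsymbol\omega}_s-\hat{\boldsymbol\omega}_r^T\widehat{\boldsymbol\Gamma}\hat{\boldsymbol\omega}_s. \tag{7}$$

**Theorem 3.2.** *For every $B>1$ there is a constant $K$ such that, for all $\delta\in(0,1)$, the selection error probability is at most $\delta$ in each of the following cases.*

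*(a) The class is $\mathcal M_{\rm zp}$ or $\mathcal M_{\rm mp}$, $1\le d\le1/\rho$, the scheme is (4)–(7), and*
$$N\ge K\Big(\frac{\log(p/\delta)}{\rho^2}+\frac{\mu}{\sqrt\rho}\Big).$$

*(b) The class is $\mathcal M_{\rm mp}$, $d=1$, the scheme thresholds $|\widehat\Gamma_{rs}|$ at $\rho/10$, and $N\ge K(\rho^{-2}\log(p/\delta)+\mu)$.*

*(c) The class is $\mathcal M_{\rm zp}$, or $\mathcal M_{\rm mp}$ with $B<B_*$; $d=1$; the scheme thresholds the lag-zero sample covariances at a suitable level; and $N\ge K\rho^{-2}\log(p/\delta)$.*

**Discussion.** For $B>1$ and $\rho\le\rho_0(B)$, the two theorems determine $N^*$ up to factors depending only on $B$.

| Degree bound | Filters | Order of $N^*$ |
|---|---|---|
| $d=1$ | zero-phase | $\rho^{-2}\log p$ |
| $d=1$ | minimum-phase, $B<B_*$ | $\rho^{-2}\log p$ |
| $d=1$ | minimum-phase, $B>B_*$ | $\rho^{-2}\log p+\mu$ |
| $2\le d\le1/\rho$ | either class | $\rho^{-2}\log p+\mu/\sqrt\rho$ |

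In the last row, the order found in [1] is achievable exactly when $\mu\lesssim\rho^{-3/2}\log p$. The examples behind Theorem 3.1(b,c) have correlations at lags $N$ and beyond. They thus lie outside the finite-support hypothesis of the sufficient condition in [1], but within that paper's general model.

Some restriction on the phases is needed in Theorem 3.2. Take a single edge with $C_{12}=\rho\le\rho_0$, constant gains $(1-\rho)^{-1/2}$, and a pure delay by $N$ at node $2$. Then $\mu_x\le4N\rho$, while the rows of $\mathbf X$ are independent and white. With arbitrary phases, order $\mu/\rho$ samples are therefore necessary even for $d=1$.

## 4. Proofs

### 4.1. Proof of Theorem 3.1

**Part (a).** Consider the $\binom p2$ white processes with covariances
$$\big(\mathbf I+\rho(\mathbf e_r\mathbf e_s^T+\mathbf e_s\mathbf e_r^T)\big)/(1-\rho),\qquad r<s.$$
For small $\rho_0\le1/2$ they belong to both classes. Each has Kullback–Leibler divergence $-\frac12\log(1-\rho^2)\le\rho^2$ per sample from $\mathcal N(\mathbf 0,\mathbf I/(1-\rho))$. By Fano's inequality, error at most $1/4$ requires
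$$N\rho^2\ge\tfrac34\log\tbinom p2-\log2\ge\tfrac1{10}\log p.$$

In the remaining parts, all components not mentioned are independent standard white noises.

**Part (b).** Choose $\beta\in(0,1/4]$ with $(1+2\beta)^3\le B(1-2\beta)^3$. Let $\rho\le\beta^4$, and put $b=\sqrt\rho/\beta\le\beta$ and $\sigma^2=(1-2\beta)^{-3}\le8$. On the first three nodes take
$$\mathbf C=\begin{pmatrix}1&\beta&\beta^2\\ \beta&1&\beta\\ \beta^2&\beta&1\end{pmatrix},\qquad H_1=H_3=\sigma,\qquad H_2=\begin{cases}\sigma(1+\sqrt2\,b\cos N\theta)&\text{in }\mathcal M_{\rm zp},\\ \sigma(1+be^{-jN\theta})&\text{in }\mathcal M_{\rm mp}.\end{cases}$$
The eigenvalues of $\mathbf C$ and the values $|H_r|/\sigma$ lie in $[1-2\beta,1+2\beta]$. Hence $\mathbf I\preceq\mathbf S\preceq B\mathbf I$. The ACF is supported on $\{0,\pm N,\pm2N\}$, and
$$\mathbf R[0]=\sigma^2(\mathbf C+b^2\mathbf e_2\mathbf e_2^T),\qquad \mu_x\le\sigma^2N(2\sqrt2\,b+2b^2)\le27Nb.$$
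Thus (2) holds whenever $N\le\beta\mu/(27\sqrt\rho)$.

The second process is white with covariance $\mathbf R[0]=\int\mathbf S$. It also satisfies (2), and it gives the same distribution of $\mathbf X$.

The diagonal cofactors of $\mathbf C+b^2\mathbf e_2\mathbf e_2^T$ are $1+b^2-\beta^2$ (twice) and $1-\beta^4$, all at most one. The cofactors at $(1,2)$ and $(2,3)$ have modulus $\beta-\beta^3\ge\rho$. The cofactor at $(1,3)$ has modulus $b^2\beta^2=\rho$. So the CIG of the white process is a triangle. The same formulas with $b=0$ show that the CIG of the filtered process is the path $1$–$2$–$3$. In both graphs every edge has partial coherence at least $\rho$.

**Part (c).** Choose $B'\in(B_*,B)$ and $\epsilon\in(0,1/2)$ with $(\sqrt{B'}+2\epsilon)^2<B(1-2\epsilon)^2$. Since $\gamma(B')\le0$, there are minimum-phase filters $Q_1,Q_2$ whose coefficient sequences have inner product less than $\epsilon^2$, with $1\le|Q_i|\le\sqrt{B'}$ on the circle. These bounds extend to the disc by the maximum principle for $Q_i$ and $1/Q_i$.

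Truncate both power series so late that the inner product stays below $\epsilon^2$ and the functions change by at most $\epsilon$ on the closed disc. Add $\epsilon z^L$ to the first polynomial and $-\epsilon z^L$ to the second, where $L$ exceeds both degrees. The inner product is now negative.

Next replace $z$ by $tz$. The inner product is continuous in $t$ and positive at $t=0$, so it vanishes for some $t\in(0,1)$. We obtain orthogonal real polynomials $\tilde Q_1,\tilde Q_2$, depending only on $B$, with $\tilde Q_i(0)>0$ and
$$1-2\epsilon\le|\tilde Q_i(z)|\le\sqrt{B'}+2\epsilon\qquad(|z|\le1).$$

Take $H_i(\theta)=\sigma\tilde Q_i(e^{-jN\theta})$ with $\sigma^{-2}=(1-\rho_0)(1-2\epsilon)^2$, and let $C_{12}$ be $0$ or $\rho$. For small $\rho_0$, both processes satisfy the spectral bounds, and $\mu_x\lesssim N$. Their ACFs are supported on multiples of $N$. By orthogonality, they have the same diagonal matrix $\mathbf R[0]$. Hence they give the same distribution of $\mathbf X$.

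**Bounds on $B_*$.** Let $B=11$ and $L=(\log11)/10$. By concavity, $\log y\ge L(y-1)$ on $[1,11]$. A minimum-phase filter with energy $y=\sum_m h[m]^2$ therefore has
$$h[0]^2=\exp\int\log|H|^2\ge e^{L(y-1)},\qquad \frac{y}{h[0]^2}\le\frac{e^{L-1}}L<1.96.$$
By Cauchy–Schwarz, $\sum_m h_1[m]h_2[m]\ge0.04\,h_1[0]h_2[0]\ge0.04$. Thus $B_*\ge11$.

Conversely, let $2t=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$. The minimum-phase filters $e^{t(1+z)}$ and $e^{t(1-z)}$ have squared gains in $[1,e^{4t}]$ and inner product $e^{2t}J_0(2t)=0$. Thus $B_*\le e^{4t}<123$. ∎

### 4.2. Proof of Theorem 3.2

We use the following standard facts.

1. The operator $\mathcal A$ commutes with translations and is bounded on $L^k$ for $1<k<\infty$ (M. Riesz). An $L$-Lipschitz periodic function is uniformly within $O(L/\ell)$ of a trigonometric polynomial of degree $\ell$ (Jackson). See [16].
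2. If $\Phi$ is locally Lipschitz, $\mathbf X$ is centered Gaussian with covariance at most $B\mathbf I$, and $q\ge2$, the Maurey–Pisier inequality [17] gives
$$[\![\Phi(\mathbf X)-\mathrm E\Phi(\mathbf X)]\!]_q\lesssim\sqrt q\,[\![\,|\nabla\Phi(\mathbf X)|\,]\!]_q. \tag{8}$$
3. For random functions $f,g$ of a scalar standard white noise, put $\langle f,g\rangle=\mathrm E\,\mathrm{Re}\int f\bar g$. Let $P_m$ be the projection onto the $m$th Wiener chaos, identified with the $m$th symmetric tensor power of the first chaos. If $f$ is measurable with respect to a closed subspace $\mathcal E$ of the first chaos, then $P_mf(\theta)\in\mathcal E^{\otimes m}$. Mehler's formula reads
$$\mathrm E\,\mathrm{Re}\int f(w_r)\overline{g(w_s)}=\sum_{m\ge0}C_{rs}^m\langle P_mf,P_mg\rangle. \tag{9}$$
See [18, Ch. 4].

Also, $\mathrm{Re}\,\mathcal Af=f$ for real $f$. So for positive functions $U,U_0$ and $M=\max(1/U,1/U_0)$ we have, pointwise,
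$$|e^{-\mathcal A\log U}-e^{-\mathcal A\log U_0}|\le M\,|\mathcal A\log(U/U_0)|,\qquad|\log(U/U_0)|\le M|U-U_0|. \tag{10}$$

The three lemmas below hold in both classes, with constants independent of $\tau\in(0,1)$. Put
$$\varepsilon=\mu/\ell+\sqrt\tau.$$
The first lemma compares $\xi_r$ with a function that does not involve the filter:
$$F(w)=Yw\;e^{-\mathcal A\log Vw},\qquad F'(w)=Yw\;e^{-\mathcal A\log V'w}.$$

**Lemma 4.1 (removal of the filter).** *We have $[\![\xi_r-F(w_r)]\!]_2+[\![\xi'_r-F'(w_r)]\!]_2\lesssim\varepsilon$.*

*Proof.* We treat the first term and omit the index $r$. Let $z$ be $x$ or $w$, and fix $\theta$. One of the vectors $(a[t]\cos\theta t)_t$ and $(a[t]\sin\theta t)_t$ has squared norm at least $1/2$. Hence either the real or the imaginary parts of $Y_1z,\dots,Y_{32}z$ form a Gaussian vector with covariance at least $\mathbf I/2$. Its density is bounded, so, uniformly in $\theta$,
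$$\Pr\{Vz\le t\}\lesssim t^{32},\qquad \mathrm E(Vz)^{-16}\lesssim1. \tag{11}$$
Together with $|T(y)-y|\le\eta^5|y|^6$, this gives
$$[\![\max(Vx,\eta)-Vx]\!]_8+[\![T(Yx)-Yx]\!]_8\lesssim\eta^5=\sqrt\tau. \tag{12}$$

By (2), $|H|^2$ is $\mu$-Lipschitz. Then (3), (10) and the Riesz theorem give $\|H(\cdot-\nu)-H\|_8\lesssim\mu|\nu|$.

Extend the taper by zero and let $A$ be its Fourier transform. We have $\sum_t a[t]^2=1$ and $\sum_t(a[t+1]-a[t])^2\le\pi^2/\ell^2$. Since $|\nu|\le\frac\pi2|1-e^{j\nu}|$, Parseval's identity gives $\int\nu^2|A(\nu)|^2\lesssim\ell^{-2}$.

The centered Gaussian variable $Y_ix(\theta)-H(\theta)Y_iw(\theta)$ has second absolute moment $\int|A(\nu)|^2|H(\theta-\nu)-H(\theta)|^2$, the integral being over $\nu$. Minkowski's inequality in $L^4$ therefore yields
$$[\![Y_ix-HY_iw]\!]_8^2\lesssim\int|A(\nu)|^2\,\|H(\cdot-\nu)-H\|_8^2\lesssim\mu^2/\ell^2. \tag{13}$$

Put $U=\max(Vx,\eta)/|H|$, $U_0=Vw$ and $y=T(Yx)/H$. By (3), $\xi=y\,e^{-\mathcal A\log U}$. By (12) and (13), $[\![U-U_0]\!]_8+[\![y-Yw]\!]_8\lesssim\varepsilon$. With $M$ as in (10), Hölder's inequality gives
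$$[\![\xi-F]\!]_2\le[\![M]\!]_4[\![y-Yw]\!]_4+[\![M]\!]_8[\![Yw]\!]_8[\![\mathcal A\log(U/U_0)]\!]_4.$$
The last factor is $\lesssim[\![M]\!]_8[\![U-U_0]\!]_8$, and $[\![M]\!]_8\lesssim1$ by (11). ∎

The next lemma squares this error. It is the source of the square root in $\mu/\sqrt\rho$.

**Lemma 4.2 (bias).** *Suppose $\varepsilon$ is below a sufficiently small constant depending on $B$. There is a diagonal matrix $\mathbf D$ with $1/2\le D_{rr}\lesssim1$ such that $\boldsymbol\Gamma=\mathbf{DCD}$ satisfies*
$$\|\mathrm E\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|\lesssim\varepsilon^2,\qquad|\mathrm E\widehat\Gamma_{rs}-\Gamma_{rs}|\lesssim\varepsilon^2|C_{rs}|.$$

*Proof.* In order to apply (9), regard all $\xi_r,\xi_s'$ as functions of one scalar white noise $w$, through $x_r=h_r*w$. They are odd in $w$, so only odd chaoses occur. Let $J$ and $J'$ be the time sets of segments $1,\dots,32$ and $36,\dots,67$.

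*Step 1: the chaos expansion of $F$.* Write $F=Yw\cdot W$ with $W=e^{-\mathcal A\log Vw}$. The factor $W$ depends only on $w|_J$, while $Yw$ is linear in coordinates outside $J\cup J'$. Hence
$$P_mF=Yw\cdot P_{m-1}W. \tag{14}$$
The corresponding factor of $F'$ is an independent copy of $W$. Therefore
$$P_1F=P_1F'=\phi:=Yw\cdot\mathrm EW,\qquad\langle P_mF,P_mF'\rangle=0\quad(m\ge3).$$

Let $\kappa=\langle\phi,\phi\rangle=\int|\mathrm EW|^2$. By (11), $\kappa\lesssim1$. Moreover, $\int W$ is real and at least $\exp(-\int\log Vw)$. In the zero-phase case this is Jensen's inequality. In the minimum-phase case equality holds, because $W$ is almost surely an outer function in the Hardy space $H^2$. Since $\mathrm E(Vw)^2=1$, Jensen's inequality gives $\mathrm E\int W\ge1$. Thus $\kappa\ge1$.

*Step 2: an angle bound.* Let $\mathcal E$ be the span of the samples of $x_s$ used by $\xi_s'$. Let $\Pi$ be the orthogonal projection of the first chaos onto the span of $w|_J$. We claim that
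$$\varepsilon_1:=\|\Pi|_{\mathcal E}\|\lesssim\mu/\ell. \tag{15}$$
Take $\zeta=\sum_t b[t]x_s[t]\in\mathcal E$. The sequence $b$ is supported at distance greater than $\ell$ from $J$, and $|b|\le[\![\zeta]\!]_2$ because $|H_s|\ge1$.

In the zero-phase case, $\Pi\zeta$ has coefficients $(h_s*b)|_J$. Subtracting a trigonometric polynomial of degree $\ell$ from $H_s$ does not change them. Since $H_s$ is $\mu$-Lipschitz, Jackson's theorem gives (15).

In the minimum-phase case, the variables $w|_J$ lie in the closed span of $x_s[t]$, $t\le32\ell$. For any finite combination $\zeta'$ of these samples, Young's inequality gives
$$|\mathrm E\zeta\zeta'|\le[\![\zeta]\!]_2[\![\zeta']\!]_2\sum_{m>\ell}|R_{ss}[m]|\le(\mu/\ell)\,[\![\zeta]\!]_2[\![\zeta']\!]_2.$$
This proves (15).

The same bound holds for $w|_{J'}$ and the samples used by $\xi_r$. The zero-phase argument is unchanged, and in the minimum-phase case the projection is zero by causality.

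*Step 3: higher chaoses.* By (14), $P_mF$ lies in the sum of $m$ mutually orthogonal tensor subspaces. Each has the range of $\Pi$ in $m-1$ factors and its orthogonal complement in the remaining factor. On $\mathcal E^{\otimes m}$, the projection onto each subspace has norm at most $\varepsilon_1^{m-1}$. We may assume $\varepsilon_1\le1/2$, so for $m\ge3$,
$$|\langle P_mF,P_m\xi_s'\rangle|\le\sqrt m\,\varepsilon_1^{m-1}[\![P_mF]\!]_2[\![P_m\xi_s']\!]_2\le2\varepsilon_1^2\,[\![P_mF]\!]_2[\![P_m\xi_s']\!]_2.$$
The analogous bound holds for $\langle P_m\xi_r,P_mF'\rangle$. By Step 1, for $m\ge3$,
$$\langle P_m\xi_r,P_m\xi_s'\rangle=\langle P_m(\xi_r-F),P_m(\xi_s'-F')\rangle+\langle P_mF,P_m\xi_s'\rangle+\langle P_m\xi_r,P_mF'\rangle.$$
Summing over $m$, and using Cauchy–Schwarz and Lemma 4.1, we obtain
$$\sum_{m\ge3}|\langle P_m\xi_r,P_m\xi_s'\rangle|\lesssim\varepsilon^2.$$
The higher chaoses thus contribute $O(\varepsilon^2|C_{rs}|^3)$ to $\mathrm E\widehat\Gamma_{rs}$. Since $\sum_sC_{rs}^2\le B^2$, this symmetric matrix has absolute row sums, and hence spectral norm, $O(\varepsilon^2)$.

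*Step 4: the first chaos.* Write $P_1\xi_r=\phi+\psi_r$ and $P_1\xi_r'=\phi+\psi_r'$. By Lemma 4.1, $\psi_r$ and $\psi_r'$ have norm $O(\varepsilon)$. Put
$$t_r=\tfrac12\langle\phi,\psi_r+\psi_r'\rangle,\qquad D_{rr}=\sqrt\kappa+t_r/\sqrt\kappa.$$
For small $\varepsilon$, $\mathbf D$ satisfies the stated bounds. The contribution of the first chaos to $\mathrm E\widehat\Gamma_{rs}$ is exactly
$$\Gamma_{rs}+C_{rs}\Big(\tfrac12\langle\psi_r,\psi_s'\rangle+\tfrac12\langle\psi_r',\psi_s\rangle-t_rt_s/\kappa\Big).$$
The bracket is $O(\varepsilon^2)$, which gives the entrywise bound.

For vectors $f_r,g_s$ in a Hilbert space and unit vectors $\mathbf u,\mathbf v$,
$$\Big|\sum_{r,s}u_rv_sC_{rs}\langle f_r,g_s\rangle\Big|\le\|\mathbf C\|\max_r\|f_r\|\max_s\|g_s\|,$$
because $\|\mathbf C\otimes\mathbf I\|=\|\mathbf C\|$. Applying this to each of the three terms in the bracket gives the spectral norm bound. ∎

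**Lemma 4.3 (fluctuations).** *Let $q\ge2$ and $\ell\ge q/\tau^2$. If $\mathbf u,\mathbf v$ are unit vectors with at most $1/\tau$ nonzero entries each, then*
$$[\![\mathbf u^T(\widehat{\boldsymbol\Gamma}-\mathrm E\widehat{\boldsymbol\Gamma})\mathbf v]\!]_q\lesssim\tau.$$

*Proof.* Put $M_r=1/\max(Vx_r,\eta)$ and $\xi_{\mathbf u}=\sum_ru_r\xi_r$. Every estimate below also holds for the primed quantities.

*Step 1: perturbation bounds.* Perturb the record $x_r$ by $z\in\mathbb R^N$, and write $\partial$ for the resulting increment. Let $\tilde M_r$ be the larger of the old and new values of $M_r$. Parseval's identity gives $\|Yz\|_2,\|Vz\|_2\le\sqrt{2/\ell}\,|z|$. Since $T$ is a contraction, (10) gives
$$|\partial\log M_r|\le\tilde M_r\,Vz,\qquad|\partial\xi_r|\le\tilde M_r|Yz|+\tilde M_r\,|T(Yx_r)|\,|\mathcal A\,\partial\log M_r|. \tag{16}$$
Also $|\partial M_r|\le\eta^{-2}Vz$.

Hence $M_r$, $\xi_r$ and $\xi_{\mathbf u}$, as maps from $\mathbf X$ into $L^2$, have Lipschitz constants $\lesssim\eta^{-3}\ell^{-1/2}$. Pointwise, $M_r$ and $|\xi_r|$ are at most $\eta^{-2}$, and $|\xi_{\mathbf u}|\le\tau^{-1/2}\eta^{-2}=\eta^{-7}$.

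*Step 2: moments that do not depend on $\eta$.* By (11) and $|\xi_r|\le|Yx_r|M_r$, both $M_r(\theta)$ and $\xi_r(\theta)$ have eighth moments $\lesssim1$, uniformly in $\theta$. We claim that also
$$[\![\xi_{\mathbf u}]\!]_4\lesssim1. \tag{17}$$

Write $\mathbf X=\mathbf X^\circ+\mathbf G$, where $\mathbf G$ is standard Gaussian with rows $g_r$, and $\mathbf X^\circ$ is an independent Gaussian with covariance at most $B\mathbf I$. Fix $\theta$ and let $f_r=u_r\mathrm{Re}\,\xi_r(\theta)$. This is a bounded function of row $r$, centered because it is odd. Put $f_r^\circ=\mathrm E[f_r\mid\mathbf X^\circ]$.

Given $\mathbf X^\circ$, the variables $f_r-f_r^\circ$ are independent and centered. Expanding the fourth power gives
$$\Big[\!\!\Big[\sum_r(f_r-f_r^\circ)\Big]\!\!\Big]_4^2\lesssim\sum_r[\![f_r]\!]_4^2\lesssim1.$$
The function $f_r^\circ$ depends only on row $r$ of $\mathbf X^\circ$, and its gradient is $\mathrm E[f_rg_r\mid\mathbf X^\circ]$. By Bessel's inequality, $|\nabla f_r^\circ|^2\le\mathrm E[f_r^2\mid\mathbf X^\circ]$. Thus (8) gives $[\![\sum_rf_r^\circ]\!]_4^2\lesssim\sum_r[\![f_r]\!]_4^2\lesssim1$. The imaginary part is treated in the same way, which proves (17).

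*Step 3: high moments of norms.* Let $(f,k)$ be $(M_r,8)$, $(\xi_r,8)$ or $(\xi_{\mathbf u},4)$. By Step 1, the variable $\|f\|_k^{k/2}=\||f|^{k/2}\|_2$ is Lipschitz in $\mathbf X$ with constant
$$\lesssim(\sup|f|)^{k/2-1}\eta^{-3}\ell^{-1/2}\le\eta^{-10}\ell^{-1/2}=\tau^{-1}\ell^{-1/2}\le q^{-1/2}.$$
By Step 2, its mean is $\lesssim1$. Therefore (8) yields
$$[\![\,\|M_r\|_8\,]\!]_{3q}+[\![\,\|\xi_r\|_8\,]\!]_{3q}+[\![\,\|\xi_{\mathbf u}\|_4\,]\!]_{3q}\lesssim1. \tag{18}$$

*Step 4: the gradient.* Let $\Phi=\mathrm{Re}\int\xi_{\mathbf u}\overline{\xi'_{\mathbf v}}$, a Lipschitz function of $\mathbf X$. By (16), Hölder's inequality and the boundedness of $\mathcal A$ on $L^{8/5}$,
$$\int|\partial\xi_r|\,|\xi'_{\mathbf v}|\lesssim\|\xi'_{\mathbf v}\|_4\Big(\|\tilde M_r\|_4\|Yz\|_2+\|\tilde M_rT(Yx_r)\|_8\|\tilde M_r\|_8\|Vz\|_2\Big).$$
As $z\to0$, $\tilde M_r\to M_r$ uniformly, and $M_r|T(Yx_r)|=|\xi_r|$. With $\Lambda_r=\|M_r\|_8(1+\|\xi_r\|_8)$, it follows that almost everywhere
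$$|\nabla\Phi|\lesssim\ell^{-1/2}\Big[\|\xi'_{\mathbf v}\|_4\Big(\sum_ru_r^2\Lambda_r^2\Big)^{1/2}+\|\xi_{\mathbf u}\|_4\Big(\sum_rv_r^2\Lambda_r'^{\,2}\Big)^{1/2}\Big].$$
By (18) and the inequalities of Hölder and Minkowski, $[\![\,|\nabla\Phi|\,]\!]_q\lesssim\ell^{-1/2}$. Now (8) gives $[\![\Phi-\mathrm E\Phi]\!]_q\lesssim\sqrt{q/\ell}\le\tau$. Finally, $\mathbf u^T\widehat{\boldsymbol\Gamma}\mathbf v$ is the average of $\Phi$ and its version with $\mathbf u,\mathbf v$ exchanged. ∎

We now prove the theorem, with $q=\log(4p^2/\delta)$.

**Part (a).** Once $c_0$ is fixed, a large $K$ ensures $\ell\ge q/\tau^2$ and $\ell\ge\mu/\sqrt\tau$, so that $\varepsilon\le2\sqrt\tau$. For small $c_0$, Lemma 4.2 applies and $d+1\le2/\rho\le1/\tau$.

The eigenvalues of $\boldsymbol\Gamma$ lie in $[1/K_0,K_0]$ for some $K_0=K_0(B)$. The matrix $\boldsymbol\Omega=\boldsymbol\Gamma^{-1}$ is a diagonal rescaling of $\mathbf C^{-1}$. Its columns $\boldsymbol\omega_r$ therefore have at most $d+1$ nonzero entries, and norm at most $K_0$. For $r\ne s$, we have $\Omega_{rs}=0$ on non-edges and $|\Omega_{rs}|\ge\rho/K_0$ on edges.

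Let $\boldsymbol\Delta=\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma$. Apply Lemmas 4.2 and 4.3, Markov's inequality for the $q$th moment, and a union bound over $4p^2$ pairs. With probability at least $1-\delta$,
$$|\mathbf u^T\boldsymbol\Delta\mathbf v|\le K_1\tau=\lambda\qquad\text{for all }\mathbf u,\mathbf v\in\{\mathbf e_1,\dots,\mathbf e_p,\boldsymbol\omega_1,\dots,\boldsymbol\omega_p\}. \tag{19}$$
Here $K_0$ and $K_1$ do not depend on $c_0$, so we may require $20K_0K_1c_0\le1$. Then $8(d+1)K_0\lambda\le1$ and $18\lambda<\rho/K_0$.

On the event (19), $\boldsymbol\omega_r$ is feasible in (6). The error $\mathbf z_r=\hat{\boldsymbol\omega}_r-\boldsymbol\omega_r$ thus satisfies $|\widehat{\boldsymbol\Gamma}\mathbf z_r|_\infty\le2\lambda$. Since $|\hat{\boldsymbol\omega}_r|_1\le|\boldsymbol\omega_r|_1$, at least half of the $\ell_1$ norm of $\mathbf z_r$ lies on the support of $\boldsymbol\omega_r$. Consequently,
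$$|\mathbf z_r|_1^2\le4(d+1)K_0\,\mathbf z_r^T\boldsymbol\Gamma\mathbf z_r\le4(d+1)K_0\lambda\big(2|\mathbf z_r|_1+|\mathbf z_r|_1^2\big),$$
so $|\mathbf z_r|_1\le2$. Expanding (7) gives
$$\Omega_{rs}-Z_{rs}=\boldsymbol\omega_r^T\boldsymbol\Delta\boldsymbol\omega_s+\mathbf z_r^T\boldsymbol\Delta\boldsymbol\omega_s+\boldsymbol\omega_r^T\boldsymbol\Delta\mathbf z_s+\mathbf z_r^T\widehat{\boldsymbol\Gamma}\mathbf z_s.$$
The four terms are bounded in modulus by $\lambda,2\lambda,2\lambda$ and $4\lambda$. Hence $|Z_{rs}-\Omega_{rs}|\le9\lambda$, and the scheme returns the true CIG.

**Part (b).** For $d=1$, the matrix $\mathbf C$ consists of diagonal blocks of size at most two, after a permutation. So $|C_{rs}|\ge\rho$ on edges and $C_{rs}=0$ on non-edges.

A small $c_0$ and a large $K$ make $\varepsilon$ smaller than any prescribed constant and ensure $\ell\ge q/\tau^2$. The entrywise bound of Lemma 4.2 then gives $|\mathrm E\widehat\Gamma_{rs}|\ge\rho/5$ on edges and $\mathrm E\widehat\Gamma_{rs}=0$ on non-edges. By Lemma 4.3 and a union bound, with probability at least $1-\delta$ all entries are within $O(\tau)$ of their means. For small $c_0$ this deviation is less than $\rho/10$.

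**Part (c).** We have $R_{rs}[0]=C_{rs}\sum_mh_r[m]h_s[m]$. The sum is at least $\gamma_0>0$, where $\gamma_0=1$ in $\mathcal M_{\rm zp}$ and $\gamma_0=\gamma(B)$ in $\mathcal M_{\rm mp}$ with $B<B_*$.

The sample covariance $x_r^Tx_s/N$ has gradient of norm at most $(|x_r|+|x_s|)/N$. For $q\le N$, (8) gives $[\![\,|x_r|\,]\!]_q\lesssim\sqrt N$. A second application gives
$$[\![x_r^Tx_s/N-R_{rs}[0]]\!]_q\lesssim\sqrt{q/N}.$$
For large $K$, thresholding the moduli at $\gamma_0\rho/2$ therefore succeeds with probability at least $1-\delta$. ∎

## 5. Conclusions

For componentwise filtered Gaussian noise with bounded spectrum and small $\rho$, we have found when the sample size is free of the correlation width. This holds at degree one for zero-phase filters, and for minimum-phase filters below a critical dynamic range. It fails above that range, and it fails in both classes as soon as degree two is allowed. For $2\le d\le1/\rho$, the width adds a term of exact order $\mu/\sqrt\rho$ to the i.i.d. sample size, and a single echo already forces this term.

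We have not optimized the constants. The value of $B_*$, the degree-one minimum-phase problem at $B=B_*$, and the exact order for $d>1/\rho$ remain open.
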